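# Discrete and Continuous Phases of the Additive Uniform Noise Channel with Peak Amplitude and General Cost Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** For which cost functions is the optimal input of the peak-limited uniform noise channel discrete, and how much of it remains discrete otherwise? We answer the first question for every continuous cost. The capacity-achieving input is purely atomic at all noise levels and cost budgets if and only if the convex minorant of the cost on every subinterval has a purely atomic second derivative. Analogous criteria govern its absolutely continuous and singular continuous components. In particular, continuous piecewise concave costs give finite support, and a differentiable cost gives discrete inputs at all noise levels and budgets only if it is concave. We answer the second question in the low-noise limit, for costs with an absolutely continuous derivative. The limiting atomic and continuous parts are given explicitly by the convex minorant of the density-quantile function of a Gibbs distribution. For twice continuously differentiable costs and integer inverse noise width, the same minorant determines, to leading order at low noise, the capacity lost by using a lattice input.

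## I. Introduction

Under a peak amplitude (PA) constraint, capacity-achieving inputs are often discrete. Smith proved this for Gaussian noise [1], and sufficient conditions for other noise distributions were given by Tchamkerten [2] and by Fahs and Abou-Faycal [3]. For uniform noise without a cost constraint, Oettli [4] found the optimal input, which lives on at most two interleaved lattices; see also [5].

Stapmanns, Eilers, Dias, Kühn, and Pfister [6], extending [7], added an average cost constraint and discovered a phase transition. For differentiable, increasing costs, they showed that a strictly concave or linear cost keeps the input on Oettli's lattices, whereas a strictly convex cost with an active constraint gives full support. They also reported numerical evidence that piecewise concave costs give discrete inputs. More recently, Zhang [8] solved the problem with quadratic cost and no PA constraint, where the optimal input is absolutely continuous.

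What happens when the curvature of the cost changes sign, or does not exist? And how is the probability divided between atoms and a continuous part, which full support alone does not reveal? We attach to every continuous cost a measure that records its local convexity, and we bound the optimal input from both sides by this measure, in the sense of absolute continuity. This gives a necessary and sufficient condition for discreteness at all noise levels and budgets, and it proves the numerical observation of [6]. For costs with an absolutely continuous derivative, we then compute both parts of the input in the low-noise limit. The atomic part never disappears in this limit, and the continuous part can extend into regions where the cost is strictly concave.

## II. Problem Statement

We consider the channel $Y=X+N$, where $X\in[0,1]$ and $N$ is independent of $X$ and uniform on an interval of width $w=1/r$. After shifting $Y$, we may take $N\sim\mathrm{Uniform}(0,w)$. The input distribution $\mu$ must satisfy $\langle c\rangle_\mu:=\int c\,d\mu\le\bar c$. Logarithms are natural.

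**Assumption 1 (Cost function).** The function $c:[0,1]\to\mathbb R$ is continuous, and $\bar c>\min c$.

**Definition 2.** Let $F$ be the distribution function of $\mu$, and put $q(y):=F(y)-F(y-w)$. The output density is $p_Y=q/w$. The mutual information and the marginal information density are
$$
I(\mu)=-\frac1w\int_0^{1+w}q\log q\,dy,\qquad i(x;\mu)=-\frac1w\int_x^{x+w}\log q\,dy. \tag{1}
$$
The capacity $C=C_w(\bar c)$ is the maximum of $I$ under the cost constraint. We write $\mu^*$ for the maximizer and $S$ for its support. A *gap* is a connected component of $[0,1]\setminus S$. The constraint is *active* if the unconstrained maximizer violates it. Oettli's lattices form the set
$$
S_0:=(\{0,1\}+w\mathbb Z)\cap[0,1].
$$

We call a measure *discrete* if it is purely atomic. For a signed measure $\nu$, we write $\nu_+$ for its positive part and $\nu_{\rm na}$ for its non-atomic part. Second derivatives are understood as distributions.

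## III. Results

### A. Capacity-achieving input distribution

We start from Smith's optimality conditions [1]. From now on, $F$, $q$, and $i$ belong to $\mu^*$.

**Lemma 3 (Optimality conditions).** *The maximizer $\mu^*$ exists and is unique. Let $\lambda\ge0$ be a supergradient of the concave function $C_w$ at $\bar c$, and let $\gamma:=C-\lambda\bar c$.*

1. *The function $u:=\gamma+\lambda c-i$ is continuous and non-negative on $[0,1]$, and it vanishes on $S$. If the constraint is active, then $\lambda>0$ and $\langle c\rangle_{\mu^*}=\bar c$.*
2. *We have $q>0$ a.e. on $(0,1+w)$. The function $i$ is absolutely continuous, with*
$$
w\,i'(x)=\log q(x)-\log q(x+w)\quad\text{a.e.} \tag{2}
$$
3. *We have $0,1\in S$. Every gap has length at most $w$, and $i$ is concave on its closure.*

The concavity on gaps was observed in [6]. Appendix A contains a proof of the lemma under Assumption 1.

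**Definition 4 (Convexity measure).** For a compact interval $G$ and a continuous function $g$, let $g_G$ be the greatest convex minorant of $g$ on $G$. We write $\breve g$ when $G=[0,1]$. For $G\subseteq[0,1]$, let $\kappa_G$ be the measure $(c_G)''$ on the interior of $G$. It is carried by the contact set $\{c_G=c\}$.

The *convexity measure* $\kappa$ is a finite measure on $(0,1)$ such that $\kappa(A)=0$ if and only if $\kappa_G(A)=0$ for all $G$ with rational endpoints. Such a measure exists because there are countably many of these $G$. Only its null sets will matter.

It follows from the definition that $\kappa$ has an atom at $x$ if and only if two distinct lines through $(x,c(x))$ lie below $c$ near $x$. The next lemma, proved in Appendix B, shows that $\kappa$ extends $(c'')_+$ to arbitrary continuous costs.

**Lemma 5 (Contact sets).** *Let $V\subseteq(0,1)$ be an open interval, and let $g$ be continuous on $V$ with $g''$ a Radon measure.*

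1. *If $g\ge0$, the restriction of $g''$ to $\{g=0\}$ is non-negative and discrete.*
2. *If $g\le c$, the restriction of $(g'')_+$ to $\{g=c\}$ is absolutely continuous with respect to $\kappa$.*
3. *If $c''$ is a Radon measure on $V$, then $\kappa$ and $(c'')_+$ have the same null sets in $V$.*

**Definition 6 (Gibbs profile).** Suppose that $\min c<\bar c<\int_0^1c\,dx$. Let $p\propto e^{-\lambda_0c}$ be the probability density on $[0,1]$ with mean cost $\bar c$; this determines $\lambda_0>0$. Let $P$ be its distribution function, and put
$$
\Phi(s):=p(P^{-1}(s)),\qquad \varphi:=\Phi-\breve\Phi,\qquad s\in[0,1].
$$
The function $\Phi$ is the density-quantile function of $p$ [9].

**Theorem 7 (Main Theorem).** *Under Assumption 1, the capacity-achieving input distribution has the following properties.*

**Ia.** *At every noise level and budget, $\mu^*(A)=0$ for every Borel set $A\subseteq\mathbb R$ such that*
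$$
A+w\mathbb Z=A,\qquad 0,1\notin A,\qquad \kappa(A)=0 .
$$

**Ib.** *Let the constraint be active, and let $G=[a_1,a_2]\subseteq[0,1]$. Let $G^w$ be the open interval from $a_1+w$ to $a_2-w$, where $a_1+w$ is replaced by $0$ if $a_1=0$, and $a_2-w$ by $1$ if $a_2=1$. Then the restriction of $\kappa_G$ to $G^w$ is absolutely continuous with respect to $\mu^*$.*

**II.** *If $\kappa$ has no absolutely continuous component, then $\mu^*$ has none, for any $w$ and $\bar c$. If $\kappa$ has one, then there is $w_0>0$, depending only on $c$, such that $\mu^*$ has one whenever $w<w_0$ and the constraint is active. The same two statements hold for the singular continuous component. In particular,*
$$
\mu^*\text{ is discrete for all }w\text{ and }\bar c\iff\kappa\text{ is discrete}. \tag{3}
$$

**III.** *Let $c'$ be absolutely continuous on $[0,1]$. Then $\mu^*=\mu_w+f_w\,dx$, where $\mu_w$ is carried by $S_0$. For fixed $\bar c\in(\min c,\int_0^1c\,dx)$ and $w\to0$,*
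$$
f_w\to p-\breve\Phi\circ P\ \text{ in }L^1[0,1],\qquad \mu_w\to(\breve\Phi\circ P)\,dx\ \text{ weakly}. \tag{4}
$$
*The total mass of the atoms therefore converges to*
$$
\Theta:=\int_0^1\frac{\breve\Phi(s)}{\Phi(s)}\,ds\in(0,1], \tag{5}
$$
*and $\Theta=1$ if and only if $c$ is concave.*

**Corollary 8.** *Let Assumption 1 hold.*

1. *If points $t_1,\dots,t_\ell$ divide $[0,1]$ into intervals on each of which $c$ is concave, then $S\subseteq\{0,t_1,\dots,t_\ell,1\}+w\mathbb Z$. Hence $|S|\le(\ell+2)(\lfloor r\rfloor+1)$.*
2. *If $c$ is differentiable on $(0,1)$, then all atoms of $\mu^*$ lie in $S_0$. Moreover, $\mu^*$ is discrete for all $w$ and $\bar c$ if and only if $c$ is concave.*
3. *If $\breve c''$ is not discrete, then $\mu^*$ is not discrete at any noise level at which the constraint is active.*

The proof reads $u\ge0$ as an obstacle problem. Lemma 5 bounds the curvature of $i$ on $S$ by that of the obstacle, in the spirit of the Lewy–Stampacchia inequality [10]. The next lemma expresses this curvature as a discrete Laplacian of $\mu^*$ along the lattices $x+w\mathbb Z$, so that a maximum principle applies.

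**Lemma 9 (Curvature of the marginal information density).** *Write $m(x):=\mu^*(\{x\})$.*

1. *At every $x\in(0,1)$, the one-sided derivatives of $i$ exist in $[-\infty,\infty]$. If $m(x)=0$, then $i'(x+)\le i'(x-)$. If $m(x)>m(x-w)$ and $m(x)\ge m(x+w)$, then $i'(x+)>i'(x-)$.*
2. *There is a $w$-periodic set $\Lambda\supseteq\{0,1\}$, finite in $[0,1]$, such that $i''$ is a Radon measure on $U:=(0,1)\setminus\Lambda$. If $\mu^*_{\rm na}=h\sigma$ for a $w$-periodic Radon measure $\sigma$, then $w\,(i'')_{\rm na}=(Lh)\,\sigma$ on $U$, where*
$$
(Lh)(x):=\frac{h(x)-h(x-w)}{q(x)}+\frac{h(x)-h(x+w)}{q(x+w)}. \tag{6}
$$

*Proof.* 1) Let $M_-:=\mu^*((x-w,x))$ and $M_+:=\mu^*((x,x+w))$. By Lemma 3, $M_-+m(x)+M_+>0$. Taking one-sided limits in (2) gives
$$
w\,i'(x+)=\log\frac{M_-+m(x)}{M_++m(x+w)},\qquad w\,i'(x-)=\log\frac{M_-+m(x-w)}{M_++m(x)},
$$
and neither ratio is $0/0$. Both claims follow by comparing these ratios with $(M_-+m(x))/(M_++m(x))$.

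2) Let $B:=\{y\in[0,1+w]:\mu^*((y-w,y))=0\}$. If two points of $B$ were at distance less than $w$, then $q$ would vanish between them. Hence $B$ is finite. Put $\Lambda:=(B\cup\{0,1\})+w\mathbb Z$.

The function $y\mapsto\mu^*((y-w,y))\le q(y)$ is lower semicontinuous, so $q$ is locally bounded away from zero on $(0,1+w)\setminus B$. Also, $q$ has bounded variation, with $dq=\mu^*-\mu^*(\cdot-w)$. By the chain rule for such functions [11], $\log q$ has locally bounded variation off $B$, and $(d\log q)_{\rm na}=(dq)_{\rm na}/q$. Differentiating (2) gives the claim. ∎

*Proof of Case Ia.* We may assume $\lambda>0$. Indeed, if $\lambda=0$, the argument below applies with $c$ replaced by $0$, $\lambda$ by $1$, and $\kappa$ by $0$. Put $g:=(i-\gamma)/\lambda$. Then $g\le c$, with equality on $S$.

Suppose first that $A$ contains an atom of $\mu^*$. Among the translates of this atom by $w\mathbb Z$, let $x$ be the leftmost one of maximal mass. Then $x\in A\cap S\cap(0,1)$, and $g'(x+)>g'(x-)$ by Lemma 9. Two distinct lines through $(x,c(x))$ therefore lie below $g\le c$ near $x$. Hence $\kappa(\{x\})>0$, a contradiction.

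Suppose next that $\mu^*_{\rm na}(A)>0$. After removing the countable set $\Lambda$, we may assume $A\cap\Lambda=\emptyset$. Let
$$
\sigma:=\sum_{k\in\mathbb Z}\mu^*_{\rm na}(\cdot+kw),\qquad h:=\frac{d\mu^*_{\rm na}}{d\sigma},
$$
with $h=0$ outside $S$. Then $\sum_kh(x+kw)=1$ for $\sigma$-a.e. $x$. Consider
$$
A':=\{x\in A:\ h(x)>h(x-w),\ h(x)\ge h(x+w)\}\subseteq S\cap U.
$$
For $\sigma$-a.e. $x\in A$, the leftmost maximizer of $h$ on $x+w\mathbb Z$ belongs to $A'$. Since $\sigma$ is periodic and $\sigma(A)>0$, it follows that $\sigma(A')>0$. On $A'$ we have $Lh>0$, so Lemma 9 gives $(g'')_+(A')>0$. Applying part 2 of Lemma 5 on the components of $U$ yields $\kappa(A')>0$, again a contradiction. ∎

*Proof of Case Ib.* Now $\lambda>0$, and we define $g$ as above. We may assume that $G^w$ is non-empty. Every closed subinterval of $[0,1]$ of length $w$ meets $S$, and $0,1\in S$. Hence there are $z_1,z_2\in S\cap G$ with $G^w\subseteq[z_1,z_2]$.

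On $S\cap[z_1,z_2]$ we have $g=c\ge c_G$. On each gap inside $[z_1,z_2]$, the function $g-c_G$ is concave and non-negative at both ends. Consequently,
$$
c_G\le g\le c\quad\text{on }G^w .
$$
Thus $g-c_G$ is non-negative on $G^w$ and vanishes on the contact set $E:=\{c_G=c\}\cap G^w$, which carries the restriction of $\kappa_G$.

If $\kappa_G$ has an atom at $x\in G^w$, then $g'(x+)\ge c_G'(x+)>c_G'(x-)\ge g'(x-)$. Lemma 9 gives $m(x)>0$. For the non-atomic part, part 1 of Lemma 5 and (6) give, on $E\cap U$,
$$
\lambda\,(\kappa_G)_{\rm na}=(i'')_{\rm na}\le\frac1w\Big(\frac1{q(x)}+\frac1{q(x+w)}\Big)\mu^*_{\rm na}.
$$
Since $E\setminus U$ is finite, the claim follows. ∎

*Proof of Case II.* If $\kappa$ is carried by a Lebesgue null set $D$, then Case Ia shows that $\mu^*$ is carried by the null set $(D\cup\{0,1\})+w\mathbb Z$.

If $\kappa$ has no singular continuous component, let $D$ be its countable set of atoms. Case Ia applies to $A+w\mathbb Z$ for every Lebesgue null Borel set $A$ that avoids $(D\cup\{0,1\})+w\mathbb Z$. Hence $\mu^*$ has no singular continuous component.

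Conversely, if $\kappa$ has a component of one of the two types, then so does some $\kappa_G$. The restriction of $\kappa_G$ to $G^w$ has such a component for all $w$ below some $w_0$. By Case Ib, so does $\mu^*$ when the constraint is active.

To obtain (3), it remains to note that a cost with $\kappa\ne0$ is non-constant. It therefore has active budgets for small $w$, by Lemma 10 below. ∎

*Proof of Corollary 8.* 1) By part 3 of Lemma 5, $\kappa$ is carried by $\{t_1,\dots,t_\ell\}$. Apply Case Ia.

2) Differentiability excludes atoms of $\kappa$, so Case Ia gives the first claim. By (3), discreteness for all $w$ and $\bar c$ is then equivalent to $\kappa=0$. This means that $c$ lies above all its chords with rational endpoints, that is, $c$ is concave.

3) Apply Case Ib with $G=[0,1]$. ∎

For Case III we need the following standard consequence of the maximum entropy principle, proved in Appendix C.

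**Lemma 10 (Gibbs limit).** *Fix $\bar c\in(\min c,\int_0^1c\,dx)$. For small $w$ the constraint is active. As $w\to0$, we have $\lambda\to\lambda_0$ and $F\to P$ uniformly.*

*Proof of Case III.* By part 3 of Lemma 5, $\kappa$ is absolutely continuous. Case Ia then gives $\mu^*=\mu_w+f\,dx$, where we write $f=f_w$ and take $f=0$ outside $S$. From now on, $w<1$ is small enough for the constraint to be active.

We represent $f$ on each lattice $t+w\mathbb Z$ by a function of the quantile. We bound this function from above for almost every $t$, and from below on average over $t$. The two bounds agree in the limit.

*Step A: curvature on the support and on gaps.* By Lemma 9, $(i'')_{\rm na}$ has the density $\iota:=(Lf)/w$ on $U$. Put $v:=\lambda c''-\iota$. Part 1 of Lemma 5, applied to $u$, shows that $v=0$ a.e. on $S$.

On a gap $(z_1,z_2)$, the function $i$ is concave. Since $u\ge0$ vanishes at both ends,
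$$
\lambda c'(z_2)\le i'(z_2-)\le i'(z_1+)\le\lambda c'(z_1). \tag{7}
$$
Hence $\iota\le0$ a.e. on the gap, and $\int_{z_1}^{z_2}\iota\ge i'(z_2-)-i'(z_1+)\ge\lambda\int_{z_1}^{z_2}c''$. We conclude that
$$
\int_{\rm gap}v\,dx\le0\ \text{ for every gap},\qquad \|\iota\|_1\le\lambda\|c''\|_1. \tag{8}
$$

*Step B: representation on one lattice.* Take $t\in(0,w)$ outside a null set, so that $t\notin\Lambda$ and the preceding a.e. statements hold on $t+w\mathbb Z$. Let $x_k:=t+kw$, with $x_n\le1<x_{n+1}$, and put $s_k:=F(x_k)$. Then
$$
0=s_{-1}<s_0<\dots<s_{n+1}=1,\qquad s_k-s_{k-1}=q(x_k).
$$
Let $\varphi_t$ be the piecewise linear function on $[0,1]$ with $\varphi_t(s_k)=f(x_k)$. It is non-negative and vanishes at $0$ and $1$. By (6), its slope drops by $w\,\iota(x_k)$ at $s_k$, for $0\le k\le n$. With the Green's function $K(s,s'):=\min(s,s')-ss'$, this reads
$$
\varphi_t(s)=w\sum_{k=0}^nK(s,s_k)\,\iota(x_k). \tag{9}
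$$
Zhang's density for the quadratic cost [8, Eq. (7)] can be written in this form with constant $\iota$. Here $\iota$ is unknown on the gaps. Define
$$
\Psi_t(s):=\lambda w\sum_{k=0}^nK(s,s_k)\,c''(x_k),\qquad \psi_t(s):=\Psi_t(s)-\varphi_t(s)=w\sum_{k=0}^nK(s,s_k)\,v(x_k),
$$
and
$$
\Psi(s):=\lambda_0\int_0^1K(s,P(x))\,c''(x)\,dx .
$$
Since $\Phi'(P(x))=-\lambda_0c'(x)$, the functions $\Psi$ and $\Phi$ have the same second derivative. They differ by an affine function, so $\varphi=\Psi-\breve\Psi$.

Let $\mathbb E$ denote the average over $t\in(0,w)$. For integrable $e$, we have $\mathbb E\,w\sum_{k=0}^ne(x_k)=\int_0^1e\,dx$. We claim that
$$
\varepsilon:=\mathbb E\|\Psi_t-\Psi\|_\infty\to0\qquad(w\to0). \tag{10}
$$
The kernel $K$ is bounded by $1$ and is $1$-Lipschitz in each variable. Replacing $\lambda$ by $\lambda_0$ and $s_k$ by $P(x_k)$ in $\Psi_t$ thus causes an average error of at most
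$$
\big(|\lambda-\lambda_0|+\lambda_0\|F-P\|_\infty\big)\|c''\|_1,
$$
which tends to zero by Lemma 10. What remains is a Riemann sum for $\Psi$. If $c''$ is continuous, it converges uniformly in $s$ and $t$. In general, replacing $c''$ by a continuous function $e$ changes the average error by at most $2\lambda_0\|c''-e\|_1$. This proves (10).

*Step C: upper bound for each lattice.* Consider a connected component of $\{\varphi_t>0\}$. Every node $s_k$ inside it has $f(x_k)>0$, so $x_k\in S$ and $v(x_k)=0$. Hence $\psi_t$ is affine on this component. At its two ends, $\psi_t=\Psi_t\ge\breve\Psi_t$, so $\psi_t\ge\breve\Psi_t$ on the whole component. Where $\varphi_t=0$, the same inequality is immediate. Taking the convex minorant does not increase distances in the supremum norm, and therefore
$$
\varphi_t\le\Psi_t-\breve\Psi_t\le\varphi+2\|\Psi_t-\Psi\|_\infty . \tag{11}
$$

*Step D: lower bound on average.* The function $v$ vanishes a.e. on $S$, and $F$ takes a constant value $F_{\rm gap}$ on each gap. Thus
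$$
\mathbb E\psi_t(s)=\int_0^1K(s,F(x))\,v(x)\,dx=\sum_{\rm gaps}K(s,F_{\rm gap})\int_{\rm gap}v\,dx .
$$
By (8), and because $K$ is concave in $s$, the function $\mathbb E\psi_t$ is convex. It is bounded above by $\mathbb E\Psi_t\le\Psi+\varepsilon$, and hence by $\breve\Psi+\varepsilon$. It follows that
$$
\mathbb E\varphi_t=\mathbb E\Psi_t-\mathbb E\psi_t\ge\varphi-2\varepsilon . \tag{12}
$$

*Step E: convergence.* Using $|a|=2a_+-a$, we obtain from (11) and (12) that $\mathbb E|\varphi_t(s)-\varphi(s)|\le6\varepsilon$ for every $s$.

By (9), the Lipschitz constant of $\varphi_t$ is at most $w\sum_k|\iota(x_k)|$. By (8), the average of this bound is at most $\lambda\|c''\|_1$. The function $\varphi$ is Lipschitz as well. Comparing the two functions at the points $j/M$, $0\le j\le M$, gives
$$
\mathbb E\|\varphi_t-\varphi\|_\infty\le6(M+1)\varepsilon+\frac{\lambda\|c''\|_1+\mathrm{Lip}(\varphi)}{M}.
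$$
Letting $w\to0$ and then $M\to\infty$ shows that the left side tends to zero. Since $f(x_k)=\varphi_t(F(x_k))$,
$$
\int_0^1|f-\varphi\circ F|\,dx\le(1+w)\,\mathbb E\|\varphi_t-\varphi\|_\infty\to0 .
$$
By Lemma 10, $\varphi\circ F\to\varphi\circ P=p-\breve\Phi\circ P$ uniformly, and $\mu^*\to p\,dx$ weakly. This proves (4), and the substitution $s=P(x)$ gives (5).

Finally, $\breve\Phi\ge\min p>0$, so $\Theta>0$. We have $\Theta=1$ exactly when $\Phi$ is convex. Since $\Phi'\circ P=-\lambda_0c'$, this holds exactly when $c$ is concave. ∎

**Remark 11 (Intervals of convexity).** If $c$ is strictly convex on $G$ and the constraint is active, Case Ib gives $G^w\subseteq S$. For $G=[0,1]$, this recovers the full support found in [6].

The arXiv version of [6, Thm. 11, Case III] asserts $G\subseteq S$ also for proper subintervals, but some margin is necessary. Take $w=1$, $\bar c<1/2$, and $c(x)=x+\frac14\sin^2(\pi x)$. This cost is strictly increasing, and it is strictly convex on $[0,1/4]$. For the cost $x$, the optimal input is supported on $\{0,1\}$ [6, Thm. 11, Case IIa]. It remains optimal for $c$, because $c(x)\ge x$ with equality at $0$ and $1$.

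**Remark 12 (Irregular costs).** If $c'$ is the Cantor function, then at every noise level with an active constraint, $\mu^*$ consists of atoms on $S_0$ and a non-zero singular continuous part.

If instead $c$ is a Brownian path, its convex minorant on a given interval is almost surely piecewise linear, with vertices accumulating only at the endpoints [12]. Hence $\kappa$ is discrete. Almost surely, this nowhere differentiable cost gives a discrete optimal input for all $w$ and $\bar c$.

**Remark 13 (The order parameter).** In Case III with convex $c$, the minorant $\breve\Phi$ is affine. With $\bar x:=\int_0^1xp(x)\,dx$, we obtain
$$
\Theta=p(0)\,\bar x+p(1)(1-\bar x).
$$
For $c(x)=x^\alpha$ with $\alpha\ge1$, this tends to $\alpha\,\Gamma(2/\alpha)/\Gamma(1/\alpha)^2$ as $\bar c\to0$. For the quadratic cost the value is $2/\pi$, although the input has full support.

Now let $c$ be strictly convex on $[0,x_0]$ and strictly concave on $[x_0,1]$, with $0<x_0<1$. Then $\Phi$ is first strictly concave and then strictly convex. The limiting continuous density is therefore positive exactly on an interval $(0,x_1)$ with $x_1>x_0$. If $x_1<1$, tangency gives
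$$
c'(x_1)=\frac1{P(x_1)}\int_0^{x_1}c'(x)\,p(x)\,dx .
$$
This is an ironing condition of the kind introduced by Myerson [13].

### B. Capacity

For $r\in\mathbb N$, the outputs of distinct points of $S_0$ do not overlap. The best rate of an input on $S_0$ is then
$$
C^\circ:=\max\{H(\mu):\ \mu(S_0)=1,\ \langle c\rangle_\mu\le\bar c\}.
$$
For the concave costs treated in [6], we have $C=C^\circ$. The function $\varphi$ determines the correction for other costs.

**Theorem 14.** *Let $c\in C^2[0,1]$ and $\min c<\bar c<\int_0^1c\,dx$. As $r\to\infty$ through the integers,*
$$
C=C^\circ+\frac1{24r^2}\int_0^1\varphi'(s)^2\,ds+o(r^{-2}). \tag{13}
$$
*The integral is positive unless $c$ is concave. For convex $c$, it equals $\lambda_0^2\,\mathrm{Var}_p(c')$.*

*Proof.* For large $r$, the maximizer $\mu^\circ$ of $C^\circ$ has masses $e^{-\gamma^\circ-\lambda^\circ c(kw)}$, $0\le k\le r$, and mean cost $\bar c$. Convergence of Riemann sums gives $\lambda^\circ\to\lambda_0$. Let $p_Y^\circ$ and $p_Y^*$ be the output densities of $\mu^\circ$ and $\mu^*$.

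We first compare these densities. We have $u'=0$ a.e. on $S$, and (7) holds on every gap. Hence $i'=\lambda c'+O(w)$ a.e., uniformly. Summing (2) along $t+w\mathbb Z$ and using the periodization identity $\sum_kq(t+kw)=1$ (cf. [8]) gives
$$
q(y)=(1+O(w))\,\frac{e^{-\lambda c(kw)}}{\sum_{j=0}^re^{-\lambda c(jw)}},\qquad kw\le y<(k+1)w. \tag{14}
$$
By right-continuity of $q$, this holds for every such $y$. In particular, $p_Y^*/p_Y^\circ\to1$ uniformly on $[0,1+w)$.

Next, (14) gives
$$
m(kw)-m((k-1)w)=q(kw)-q(kw-)=O(w^2),\qquad 1\le k\le r.
$$
The linear interpolants of the values $m(kw)/w$ are thus uniformly Lipschitz. By (4), they converge weakly, and hence uniformly, to $\breve\Phi\circ P>0$. Therefore $S_0\subseteq S$ for large $r$.

For inputs $\mu,\nu$ with output densities $p_Y^\mu,p_Y^\nu$, we use the identity
$$
\int i(x;\mu)\,d\nu=I(\nu)+D(p_Y^\nu\|p_Y^\mu). \tag{15}
$$
Take $(\mu,\nu)=(\mu^*,\mu^\circ)$. Since $u=0$ on $S_0$, we obtain
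$$
C-C^\circ=D(p_Y^\circ\|p_Y^*).
$$
Now take $(\mu,\nu)=(\mu^\circ,\mu^*)$. By (1), $i(\cdot\,;\mu^\circ)=\gamma^\circ+\lambda^\circ\Pi c$, where $\Pi c$ is the linear interpolant of $c$ on $S_0$. Both inputs have mean cost $\bar c$, so
$$
C-C^\circ+D(p_Y^*\|p_Y^\circ)=\lambda^\circ\int_0^1(\Pi c-c)\,f_w\,dx .
$$
Because $p_Y^*/p_Y^\circ\to1$ uniformly, $D(p_Y^*\|p_Y^\circ)=(1+o(1))D(p_Y^\circ\|p_Y^*)$. The left side is therefore $(2+o(1))(C-C^\circ)$.

Let $\tau(x)$ be the fractional part of $x/w$. Uniformly in $x$,
$$
\Pi c-c=\tfrac12w^2c''\,\tau(1-\tau)+o(w^2).
$$
Since $f_w\to\varphi\circ P$ in $L^1$ and $\tau(1-\tau)$ has mean $1/6$, we arrive at
$$
C-C^\circ=\frac{w^2\lambda_0}{24}\int_0^1c''(x)\,\varphi(P(x))\,dx+o(w^2).
$$
The function $\varphi$ vanishes at $0$, at $1$, and on the support of $\breve\Phi''$. Integration by parts thus gives
$$
\lambda_0\int_0^1c''\,(\varphi\circ P)\,dx=\int_0^1\Phi'\varphi'\,ds=\int_0^1(\varphi')^2\,ds,
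$$
which proves (13). The integral vanishes only if $\Phi$ is convex, that is, if $c$ is concave. For convex $c$, we have $\varphi'=\Phi'-\int_0^1\Phi'\,ds$, which gives the variance formula. ∎

### C. Discussion

The optimal input can acquire mass only from the two ends of the PA interval and from the local convexity of the cost. Each of these sources acts along its own lattice of spacing $w$. A concave cost has no interior source, which explains why the mass points in [6] stay on $S_0$ whatever the shape of the concave cost. Convex corners can add lattices of atoms, and non-atomic convexity adds a continuous part once the noise is small and the constraint is active.

Which types of mass can occur is a local property of the cost. Where that mass lies at low noise is a global property, decided by the convex minorant of $\Phi$. For the costs of Case III, the number $\Theta$ serves as an order parameter. It equals one for concave costs and lies strictly between zero and one for all others.

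Three questions remain open here. First, we have no closed form for $\mu^*$ at fixed $w$ and general cost, and Remark 11 shows that large noise can hide local convexity. Second, our proof of Case III does not cover costs with corners, which can create further lattices of atoms. Third, Theorem 14 is restricted to integer $r$. For other $r$, one would also need to know how the atomic mass is divided between the two lattices of $S_0$.

## Appendix A: Proof of Lemma 3

Weak convergence of inputs implies a.e. convergence of $q$. By dominated convergence, $I$ is weakly continuous, so a maximizer exists. The functional $I$ is strictly concave in $q$, and $q$ determines $F$ through $F(x)=\sum_{k\ge0}q(x-kw)$. Hence the maximizer is unique.

The function $C_w$ is concave and non-decreasing, so it has a supergradient $\lambda\ge0$ at $\bar c$. Every input $\nu$ satisfies
$$
I(\nu)\le C_w(\langle c\rangle_\nu)\le\gamma+\lambda\langle c\rangle_\nu .
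$$
Taking $\nu=\mu^*$ shows that $\lambda\langle c\rangle_{\mu^*}=\lambda\bar c$ and that equality holds for $\mu^*$. If $\lambda=0$, then $\mu^*$ is the unconstrained maximizer and the constraint is not active.

For $\nu_\delta:=(1-\delta)\mu^*+\delta\,\delta_x$ with $0<\delta<1$, identity (15) gives
$$
I(\nu_\delta)\ge(1-\delta)I(\mu^*)+\delta\,i(x;\nu_\delta).
$$
Combined with the previous display, this yields $i(x;\nu_\delta)\le\gamma+\lambda c(x)$. Letting $\delta\to0$, Fatou's lemma gives $u(x)\ge0$. Since $\int u\,d\mu^*=0$, we have $u=0$ $\mu^*$-a.e.

In particular, $i$ is finite on $[0,1]$. As $-\log q\ge0$, it follows that $\log q$ is integrable on $(0,1+w)$. This proves part 2 and the continuity of $u$, so $u$ vanishes on all of $S$.

Because $q>0$ a.e., both endpoints lie in $S$ and no gap is longer than $w$. On a gap $(z_1,z_2)$, the function $q(x)=F(z_1)-F(x-w)$ is non-increasing and $q(x+w)=F(x+w)-F(z_1)$ is non-decreasing. By (2), $i$ is concave there. ∎

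## Appendix B: Proof of Lemma 5

We use the Lebesgue differentiation theorem in its one-dimensional form, which holds for every Radon measure and for non-centered intervals. It implies that, for $(g'')_+$-a.e. $x$, we have $g''(J)>0$ for all sufficiently short non-degenerate compact intervals $J\ni x$. We claim:

$(\ast)$ *For $(g'')_+$-a.e. $x$, some line through $(x,g(x))$ lies strictly below $g$ on a punctured neighborhood of $x$.*

At an atom of $(g'')_+$, any slope strictly between $g'(x-)$ and $g'(x+)$ will do. At a point that is not an atom, $g'(x)$ exists. Taking $J=[x,y]$ and $J=[y,x]$ gives $g'(y+)>g'(x)$ for nearby $y>x$, and $g'(y-)<g'(x)$ for nearby $y<x$. The tangent line therefore has the required property.

1) Apply $(\ast)$ to $-g$. At a zero of the non-negative function $g$, no line through that point lies strictly above $g$ on both sides. Hence the negative part of $g''$ vanishes on $\{g=0\}$.

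If a zero $x$ is not an atom of $g''$, then $g'(x)=0$. The line in $(\ast)$ is then horizontal, so $x$ is an isolated zero. Atoms and isolated zeros are countable, so the restriction of $g''$ to $\{g=0\}$ is discrete.

2) At an atom $x$ of $(g'')_+$ with $g(x)=c(x)$, two distinct lines through $(x,c(x))$ lie below $g\le c$ near $x$. Hence $\kappa(\{x\})>0$.

For the non-atomic part, $(\ast)$ shows that $(g'')_+$-a.e. point of $\{g=c\}$ belongs to one of the countably many sets
$$
T_G:=\{x\in\operatorname{int}G:\ g_G(x)=g(x)=c(x)\},
$$
where $G\subset V$ has rational endpoints. Since $g_G\le g\le c$ and $g_G\le c_G\le c$, the functions $g-g_G$ and $c_G-g_G$ are non-negative and vanish on $T_G$. By part 1,
$$
(g'')_{\rm na}=(g_G'')_{\rm na}=(\kappa_G)_{\rm na}\quad\text{on }T_G .
$$
This proves the claim.

3) Part 2 with $g=c$ gives $(c'')_+\ll\kappa$ on $V$. Part 1, applied to $c-c_G$ on $V\cap\operatorname{int}G$, gives $\kappa_G\le c''$ on the contact set. Since this set carries $\kappa_G$, we obtain $\kappa\ll(c'')_+$ on $V$. ∎

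## Appendix C: Proof of Lemma 10

For $\theta\in(\min c,\int_0^1c\,dx)$, let $p_\theta\propto e^{-\lambda(\theta)c}$ be the Gibbs density with mean cost $\theta$, and let $\eta(\theta)$ be its differential entropy. The function $\eta$ is differentiable, with $\eta'(\theta)=\lambda(\theta)>0$. Adding independent noise does not decrease differential entropy, so the input $p_\theta$ shows that
$$
C_w(\theta)+\log w\ge\eta(\theta).
$$

Extend $c$ by the constant $c(1)$ to the right of $1$, and let $\omega$ be its modulus of continuity. Let $p_\theta^w\propto e^{-\lambda(\theta)c}$ be the corresponding density on $[0,1+w]$. The optimal output $p_Y^*$ for the budget $\theta$ has mean cost at most $\theta+\omega(w)$. Hence
$$
C_w(\theta)+\log w+D(p_Y^*\|p_\theta^w)\le\lambda(\theta)\big(\theta+\omega(w)\big)+\log\int_0^{1+w}e^{-\lambda(\theta)c}\,dy=\eta(\theta)+o(1).
$$
The two bounds show that $C_w(\theta)+\log w\to\eta(\theta)$ and that the divergence tends to zero.

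Take $\theta=\bar c$. By Pinsker's inequality and $|Y-X|\le w$, we have $\mu^*\to p\,dx$ weakly. Since $P$ is continuous, $F\to P$ uniformly. For small $\delta>0$, the supergradient satisfies
$$
\frac{C_w(\bar c+\delta)-C_w(\bar c)}{\delta}\le\lambda\le\frac{C_w(\bar c)-C_w(\bar c-\delta)}{\delta}.
$$
Letting $w\to0$ and then $\delta\to0$ gives $\lambda\to\lambda_0$. For fixed $\delta$ and small $w$, the left side is positive, so the constraint is active. ∎

## References

[1] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inform. Control*, vol. 18, pp. 203–219, 1971.

[2] A. Tchamkerten, "On the discreteness of capacity-achieving distributions," *IEEE Trans. Inf. Theory*, vol. 50, no. 11, pp. 2773–2778, 2004.

[3] J. Fahs and I. Abou-Faycal, "On properties of the support of capacity-achieving distributions for additive noise channel models with input cost constraints," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1178–1198, 2018.

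[4] W. Oettli, "Capacity-achieving input distributions for some amplitude-limited channels with additive noise," *IEEE Trans. Inf. Theory*, vol. 20, no. 3, pp. 372–374, 1974.

[5] O. Rioul and J. C. Magossi, "On Shannon's formula and Hartley's rule: Beyond the mathematical coincidence," *Entropy*, vol. 16, no. 9, pp. 4892–4910, 2014.

[6] J. Stapmanns, L. Eilers, C. Dias, T. Kühn, and J.-P. Pfister, "Phase transitions of the additive uniform noise channel with peak amplitude and cost constraint," *IEEE Trans. Inf. Theory*, vol. 72, no. 7, pp. 4565–4586, 2026. Statements and numbering refer to arXiv:2510.12427.

[7] J. Stapmanns, C. Dias, L. Eilers, and J.-P. Pfister, "Capacity-achieving input distribution of the additive uniform noise channel with peak amplitude and cost constraint," in *Proc. IEEE Int. Symp. Inf. Theory*, 2025; arXiv:2501.16145.

[8] Y. Zhang, "Capacity of uniform noise channels under average input power constraints," arXiv:2607.14352, 2026.

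[9] E. Parzen, "Nonparametric statistical data modeling," *J. Amer. Statist. Assoc.*, vol. 74, pp. 105–121, 1979.

[10] H. Lewy and G. Stampacchia, "On the smoothness of superharmonics which solve a minimum problem," *J. Analyse Math.*, vol. 23, pp. 227–236, 1970.

[11] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000, Sec. 3.10.

[12] J. Pitman and N. Ross, "The greatest convex minorant of Brownian motion, meander, and bridge," arXiv:1011.3073.

[13] R. B. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, no. 1, pp. 58–73, 1981.
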